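\documentclass[aps,amsmath,amssymb,floatfix,nofootinbib]{revtex4}

\usepackage{latexsym}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{{\mathbb P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{$k$ Workers on a Loop, Without Passing -- The stationary distribution by inclusion--exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Skufca's theorem on $k$ workers who circulate through $n\geq k$ bins without passing. Each worker selects a part from each bin with the same probability $s\in(0,1)$, and may travel any distance in one time step. The theorem says that the stationary probability of a state with $b$ blocked workers is proportional to $((1-s)/s)^b$, and it yields the long-run frequency of blockage. The original proof finds a formula for all the transition probabilities and then pairs them by a reflection symmetry. We replace both steps by one application of inclusion--exclusion, to the set of workers whose first trial sends them into an empty bin.
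\end{abstract}

\maketitle

\section{Introduction}

When an aisle is too narrow for overtaking, a worker who stops holds up the workers behind. The resulting loss of output is a standard concern in the design of order picking systems \cite{Gue,Hong}. Skufca \cite{Skufca} computed it exactly, for any number of workers, in the following model.

{\bf Problem Statement.} There are $n$ bins on a loop and $k$ workers at distinct bins, where $1\le k\le n$. Fix $0<s<1$, and put $q=1-s$ and $r=q/s$. In a time step all workers set off in the same direction. At every bin it reaches, a worker makes an independent Bernoulli trial with success probability $s$. At its first success it stops and collects a part. If instead it has a failure directly behind a worker who has stopped, then it stops too, collects nothing, and is called {\it blocked}. {\it In the long run, in what fraction of the time steps is a given worker blocked?}

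The answer follows from the main result of \cite{Skufca}: the stationary probability of a state with $b$ blocked workers is proportional to $r^b$. The proof there decomposes every transition canonically into single moves, expresses its probability through a shortest path in a digraph, proves that the digraph is self-converse, and balances the flows from unblocked and from blocked states in turn. We know of no other published proof for general $k$. Related invariant measures have been obtained by reversibility for batch queues in series \cite{Martin}, by the periodic Pitman transform \cite{Corwin,Engel}, and by matrix products for exclusion processes on a ring \cite{Aneva}; see also \cite{Casse} for last passage percolation on a cylinder.

Our proof needs no formula for the transition matrix and no reversal of space or time. Call a worker {\it ready} if its first trial fails and the next bin is empty. If $k<n$ and nobody is ready, the step ends at once, and the probability of that pattern of first trials is exactly the weight we want to prove stationary. If some workers are ready, we can advance them by one bin without affecting the outcome of the step. Inclusion--exclusion turns these two facts into the balance equation.

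Two ingredients are borrowed. A configuration on a loop has as many workers with an empty bin ahead as with an empty bin behind; this count underlies the usual proof that the uniform measure is stationary for the exclusion process on a ring (see \cite{Derrida}). The alternating sum over sets of simultaneously available moves is modeled on the M\"obius inversion of Cartier and Foata \cite{Cartier}. No result of these works is assumed.

In \S\ref{sstates} we recall the states, and in \S\ref{strans} we prove the two facts about ready workers. We deduce the stationary distribution in \S\ref{sstat} and the frequency of blockage in \S\ref{sblock}. The state space and the elementary counts in \S\ref{sstates} and \S\ref{sblock} are those of \cite{Skufca}.

\section{Describing and Counting States \label{sstates}}

Number the workers modulo $k$, and let $x_i$ be the distance from worker $i$ to worker $i+1$, the next one ahead. A {\it configuration} $x=(x_1,\ldots,x_k)$ is a list of positive integers with sum $n$. A {\it state} $X$ is a configuration in which the entries of the blocked workers are starred. Only an entry equal to $1$ can be starred, and at least one entry is unstarred, because the first worker to stop has had a success. We write $b(X)$ for the number of stars.

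To form a state with $b\le k-1$ stars, choose their places and then choose $k-b$ positive integers with sum $n-b$. The number of such states is therefore
\be
\label{ecount}
\binom{k}{b}\binom{n-b-1}{k-b-1}.
\ee

\section{Two Identities for Transition Probabilities \label{strans}}

{\bf Targets determine the outcome.} Consider a step from configuration $x$. Unroll the loop onto $\mathbb Z$, and let $z_i$ be the bin where worker $i$ makes its first trial, so that $z_{i+1}-z_i=x_i$ and $z_{i+k}=z_i+n$. We regard the step as starting from these bins. Give each worker its whole sequence of trials in advance, and let $g_i=g_{i+k}$ be the number of failures before the first success. Then $g_1,\ldots,g_k$ are independent, with $\PP[g_i=m]=sq^m$ for $m\ge0$. We call $t_i=z_i+g_i$ the {\it target} of worker $i$.

Worker $i$ ends the step at $e_i=\min(t_i,e_{i+1}-1)$, and is blocked exactly when $e_i<t_i$. Iterating gives $e_i\le t_{i+j}-j$ for all $j\ge0$, with equality at the first $j$ for which worker $i+j$ is unblocked. Hence
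\be
\label{eend}
e_i=\min_{j\ge0}\,(t_{i+j}-j)\ \ge\ z_i .
\ee
Thus {\it the new state is a function of the targets alone}, and a common shift of the targets does not change it.

Write $\PP_x$ for probabilities in a step from configuration $x$. Inside $\PP_x[\,\cdot\,]$, the symbol $Y$ denotes the event that the new state is $Y$. The states form a Markov chain with transition probabilities $p_{XY}=\PP_x[Y]$, where $x$ is the configuration of $X$.

{\bf Heads, tails, and ready workers.} A worker is a {\it head} if the bin ahead of it is empty, and a {\it tail} if the bin behind it is empty. The sets of heads, of tails, and of ready workers are
\[
H(x)=\{i: x_i\ge2\},\qquad T(x)=\{i: x_{i-1}\ge2\},\qquad R=\{i\in H(x): g_i\ge1\}.
\]
Since the indices are cyclic, $|H(x)|=|T(x)|$. Define the weight of a state by
\be
\label{eweight}
\omega(X)=s^{k-b(X)}q^{b(X)}=s^k r^{b(X)}.
\ee

\begin{lemma}\label{lnone}
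If $k<n$, then for every state $Y$,
\[
\sum_x \PP_x[\,Y,\ R=\emptyset\,]=\omega(Y).
\]
\end{lemma}

\noindent{\bf Proof of lemma.} Suppose $R=\emptyset$. Then every head succeeds at its first trial and stays where it is. Since $k<n$, every other worker stands in an unbroken line behind a head, and cannot move either. So the configuration does not change, and the blocked workers are those whose first trial fails.

The event therefore requires that $x$ be the configuration of $Y$ and that the first trials fail exactly at the stars of $Y$. Conversely, these conditions give $R=\emptyset$, because no starred worker is a head, and so they produce $Y$. This pattern of first trials has probability $\omega(Y)$. $\qquad\Box$

\begin{lemma}\label{lsome}
For every set $A$ of workers and every state $Y$,
\[
\sum_x \PP_x[\,Y,\ A\subseteq R\,]=q^{|A|}\sum_{x:\,A\subseteq T(x)}\PP_x[Y].
\]
\end{lemma}

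\noindent{\bf Proof of lemma.} Only configurations with $A\subseteq H(x)$ contribute on the left. Given one, advance each worker of $A$ into the empty bin ahead, and call the new configuration $x'$. This is a bijection from $\{x:A\subseteq H(x)\}$ onto $\{x':A\subseteq T(x')\}$; its inverse moves each worker of $A$ into the empty bin behind.

For such $x$, the event $A\subseteq R$ says that the workers of $A$ fail their first trials, and it has probability $q^{|A|}$. The other trials are independent of this event. Conditionally on it, the targets therefore have the same joint law as in a fresh step in which the workers of $A$ start one bin further on. Since the targets determine the new state,
\[
\PP_x[\,Y,\ A\subseteq R\,]=q^{|A|}\,\PP_{x'}[Y].
\]
Summing over $x$ proves the lemma. $\qquad\Box$

\vspace{.1in}
\noindent{\bf Example.} Take $k=3$, $n=7$, and workers at bins $0,2,3$, so that $x=(2,1,4)$. The heads are workers $1$ and $3$. Both are ready with probability $q^2$, and in that case the outcome is distributed as for a start from bins $1,2,4$, that is, from $x'=(1,2,4)$. In $x'$, workers $1$ and $3$ are tails.

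\section{Stationary Distribution \label{sstat}}

\begin{theorem}[Skufca]\label{tmain}
Let $1\le k\le n$ and $0<s<1$. The chain has exactly one stationary distribution, namely
\[
\nu(X)=\frac{r^{b(X)}}{Z},\qquad Z=\sum_{b=0}^{k-1}\binom{k}{b}\binom{n-b-1}{k-b-1}r^b .
\]
\end{theorem}

\noindent{\bf Proof of theorem.} By \eqref{ecount} and \eqref{eweight}, $\nu$ is $\omega$ normalized to have total mass one.

{\bf Stationarity.} Let $k<n$. In a state with configuration $x$ the heads are unstarred, and each other worker may be starred or not. When we add the weights of these states, each head contributes a factor $s$ and each other worker a factor $s+q=1$. The total is
\[
s^{|H(x)|}=(1-q)^{|T(x)|}=\sum_{A\subseteq T(x)}(-q)^{|A|}.
\]
Consequently, for every state $Y$,
\begin{align*}
\sum_X\omega(X)\,p_{XY}
&=\sum_A(-q)^{|A|}\sum_{x:\,A\subseteq T(x)}\PP_x[Y]\\
&=\sum_x\sum_A(-1)^{|A|}\,\PP_x[\,Y,\ A\subseteq R\,] &&\text{(Lemma \ref{lsome})}\\
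&=\sum_x\PP_x[\,Y,\ R=\emptyset\,] &&\text{(inclusion--exclusion)}\\
&=\omega(Y) &&\text{(Lemma \ref{lnone}).}
\end{align*}
If $k=n$, there is only one configuration, and the workers advance together through some number $m$ of rounds in which all fail. The next round of trials decides who is blocked. So $p_{XY}=\sum_{m\ge0}q^{km}\omega(Y)$ for every $X$. Each row of the transition matrix then equals $\nu$, which is again stationary.

{\bf Uniqueness.} Every state $Y$ is produced by some choice of targets, by Lemma \ref{lnone} if $k<n$ and by the last paragraph if $k=n$. Shifted far enough forward, these targets have positive probability from any given start. Hence all $p_{XY}$ are positive, and a finite chain with this property has only one stationary distribution \cite{Norris}. $\qquad\Box$

\section{Computing the Frequency of Blockages \label{sblock}}

By the ergodic theorem for finite irreducible chains \cite{Norris}, the fraction of time steps spent in a set of states converges to the stationary probability of that set. This holds from any initial state, almost surely and in expectation. By cyclic symmetry it suffices to treat worker $1$.

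Consider the states in which worker $1$ and exactly $b$ others are blocked, where $0\le b\le k-2$. The others can be chosen in $\binom{k-1}{b}$ ways. The remaining $k-b-1$ entries are positive with sum $n-b-1$, which leaves $\binom{n-b-2}{k-b-2}$ choices. By Theorem \ref{tmain}, each such state has probability $r^{b+1}/Z$. For $1\le k\le n$ and $0<s<1$, the long-run fraction of time steps in which a given worker is blocked is therefore
\be
B(k,n,r)=\frac{\displaystyle\sum_{b=0}^{k-2}\binom{k-1}{b}\binom{n-b-2}{k-b-2}r^{b+1}}
{\displaystyle\sum_{b=0}^{k-1}\binom{k}{b}\binom{n-b-1}{k-b-1}r^{b}},
\ee
which is the formula of \cite{Skufca}.

\section{Conclusion}

Stationarity follows from three properties of the warehouse: the outcome of a step depends only on the targets, a worker who has had a failure starts afresh at the next bin, and a loop has as many heads as tails. The proof also explains the weight $s^{k-b}q^b$ of a state. It is the probability that a single round of trials produces that state from its own configuration.

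Skufca also asks for the stationary distribution when the number of failures per time step is bounded. In that model a worker who has had a failure no longer starts afresh, so the proof of Lemma \ref{lsome} does not apply, and we make no claim about it.

\end{document}
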